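\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Sample Complexity Bound\\ for Active Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorem of Kushnir and Mirabelli for Maximal Expected Model Change (MEMC) querying in the Stochastic Block Model (SBM). A Chernoff estimate shows that their upper bound is at least the number $n$ of nodes, so it is met by every learner that never repeats a query. A counting argument gives the linear lower bound for random querying. The proof covers the whole assortative sparse regime, and growing degrees up to a logarithmic signal strength. We show that the bound can fail at a constant multiple of that strength. We also derive their posterior formula, for any number of communities, in a few lines.
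\end{abstract}

\section{Introduction}

The edges of a network often do not suffice to determine the community of every node. An active learner makes up the difference by asking for node labels, and its sample complexity is the number of labels it needs. For the SBM, Moore et al.~\cite{Moore} chose queries by mutual information. Gadde et al.~\cite{Gadde} introduced a critical differential degree and queried the nodes below it, obtaining exact recovery with $o(n)$ queries in part of the logarithmic degree regime. Adaptive queries to the graph itself are studied in \cite{Yun,Basu}.

Kushnir and Mirabelli \cite{KM} proposed the MEMC learner. It is built on a formula for the posterior \cite[Theorem 2]{KM}. Their main result \cite[Theorem 3]{KM} bounds its sample complexity above the detection threshold, and states that random querying needs order $n$ labels. Their argument is the only one we know. It compares the model change at three kinds of nodes and then estimates the size of a search window, using three auxiliary results. It assumes that the neighbors of a candidate node are labeled correctly and are unaffected by the query.

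In this paper we prove both theorems from scratch and without these assumptions. For the upper bound, no model change has to be computed, because the bound is at least $n$. Consequently the bound does not itself express an advantage of MEMC over random querying; this does not contradict the experiments in \cite{KM}. We prove the lower bound for all learners at once.

The statement in \cite{KM} does not say how the parameters $a>b$ may grow with $n$. Our proof covers all fixed $a>b>0$, and all sublinear degrees when the signal-to-noise ratio is bounded. These include the sparse and logarithmic settings in which \cite{KM} tests the theorem. The exact condition is \eqref{eq:H} below. It cannot be dropped: with the constant $8/9$ in \eqref{eq:H} replaced by $3$, the statement is false (Proposition~\ref{prop:false}).

\section{SBM and the Likelihood Function}

\begin{definition}[SBM]
Each of $n$ nodes receives an independent uniform label $X_i$ from a set of size $r$. Given the labels, the graph $G$ contains each pair $ij$ independently, with probability $p=a/n$ if $X_i=X_j$ and $q=b/n$ otherwise, where $0<p,q<1$. The \emph{symmetric} model (SSBM) is conditioned on communities of equal size.
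\end{definition}

\begin{definition}[Modified adjacency matrix]
Put $M_{ij}=\log\frac pq$ if $ij$ is an edge and $M_{ij}=\log\frac{1-p}{1-q}$ otherwise. In terms of the adjacency matrix $A$,
\[
M_{ij}=\lambda A_{ij}-\mu,\qquad \lambda=\log\frac{p(1-q)}{q(1-p)},\qquad \mu=\log\frac{1-q}{1-p}.
\]
\end{definition}

We take the labels to be the vertices $\triangle_r$ of a regular simplex: $r$ unit vectors with pairwise inner products $-1/(r-1)$. A labeling $x\in\triangle_r^n$ is a matrix with rows $x_i$.

\begin{theorem}[Posterior; Theorem 2 of \cite{KM}]\label{thm:post}
In the SBM, for $x\in\triangle_r^n$,
\[
\PP[X=x\mid M]\ \propto\ \exp\Big(\frac{r-1}{2r}\Tr(x^TMx)\Big).
\]
After conditioning on some labels, or on equal community sizes, the same formula holds on the labelings that remain.
\end{theorem}

The proof uses the fact that $M_{ij}$ is the log-likelihood ratio of the pair $ij$, which avoids the edge and community counts of \cite{KM}. We claim no new idea here. It is the standard Potts form of the likelihood \cite{Hastings,Amini}, written in the simplex encoding of Frieze and Jerrum \cite{FJ}.

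\section{Semi-Supervised and Active Learning}

From now on the network is an SSBM with $r=2$ and labels $\pm1$. As in the analysis of \cite{KM}, we take $a>b>0$. The labels of a set $L$, fixed in advance and possibly empty, are known at the start.

The semi-supervised step of \cite{KM} is a semidefinite program. Fix a unit vector $e$. The program maximizes $\sum_{i,j}M_{ij}\langle y_i,y_j\rangle$ over unit vectors $y_i$, subject to $y_i=X_ie$ at the labeled nodes. The estimate is $\tilde X_i=\operatorname{sign}\langle y_i,e\rangle$.

The \emph{model} is a list of label distributions, one per node. At a labeled node it is a point mass, and at an unlabeled node $i$ it has log-odds $\sum_{j\ne i}M_{ij}\langle y_j,e\rangle$. MEMC queries the unlabeled node for which the expected change of the model, summed over nodes in total variation, is largest. A separate start-up rule is used until both labels have been seen. The baseline, Random, queries the unlabeled nodes in a uniformly random order. Both are learners in the following sense.

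\begin{definition}[Learner]
A \emph{learner} sees $G$, the labels revealed so far, and its own independent random coins. At each step it outputs an estimate that agrees with the revealed labels, and then queries an unlabeled node if one is left. Its \emph{sample complexity} $T$ is the number of queries made when the estimate first equals $\pm X$.
\end{definition}

This convention makes lower bounds as strong as possible. The upper bound in Theorem~\ref{thm:main} also holds if the learner must know that it has found $X$.

\section{Sample Complexity Analysis}

The \emph{differential degree} of node $i$ is $d_i=\sum_jA_{ij}X_iX_j$. An error of the initial estimate at $i$ is of \emph{type 1} if $d_i>0$, and $m_1$ is the number of such errors. Let $Z$ be the difference of independent Poisson variables with means $a$ and $b$, and let $P(k;a,b)=\PP[Z=k]$ be its (Skellam) law. Put
\[
\SNR=\frac{(a-b)^2}{2(a+b)},\qquad
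\rho=\exp\Big(-\frac{(\sqrt a-\sqrt b)^2}{2}\Big),\qquad
\kappa=(a-b)^2\Big(\frac1a+\frac1b\Big).
\]
When $a/b$ is bounded, $\kappa$ has the same order as $\SNR$.

\begin{definition}[Critical differential degree]\label{def:crit}
A sequence of integers $l_c=l_c(n)\le0$ is \emph{critical} if $\PP[Z<l_c]=o(1/n)$ and, asymptotically almost surely (a.a.s.), no node has $d_i<l_c$.
\end{definition}

These are the two properties asked of $l_c$ in \cite{KM}. Being asymptotic, they do not single out one sequence, so we prove the theorem for all critical sequences.

\subsection{The SNR $>1$ case}

\begin{theorem}[Sample complexity; Theorem 3 of \cite{KM}]\label{thm:main}
Let $\SNR>1$ and let $l_c$ be critical. Suppose that $a,b$ are fixed or, more generally, that
\begin{equation}\label{eq:H}
a=o(n)\qquad\text{and}\qquad\kappa\le\tfrac89\log n .
\end{equation}
\begin{enumerate}
\item[(i)] For all large $n$, the sample complexity of MEMC satisfies, with probability one,
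\begin{equation}\label{eq:bound}
T\le m_1+(n-m_1)B,\qquad\text{where}\quad B=\rho+\sum_{k=1}^{-l_c}P(k;a,b).
\end{equation}
\item[(ii)] Random a.a.s.\ needs $n-|L|-o(n)$ queries. Every learner a.a.s.\ needs at least $\frac12(n-|L|)-o(n)$ queries.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof sketch} (the full proof is in Appendix~\ref{app:main}). The sum in $B$ omits only the events $Z\le0$ and $Z>-l_c$. The first has probability at most $\rho^2$, and the second is negligible. The term $\rho$ more than makes up for both, so $B\ge1$. Part (ii) follows from the next lemma.

\begin{lemma}\label{lem:swap}
Let $a=o(n)$ and $\kappa\le3\log n$, and fix $\varepsilon>0$. For every learner, a.a.s.\ there is no step at which the estimate equals $\pm X$ while each community has at least $\varepsilon n$ unlabeled nodes.
\end{lemma}

The reason is that a learner cannot notice an exchange of unlabeled nodes between the communities. Such exchanges are the usual obstruction to exact recovery \cite{ABH}, also when some labels are revealed \cite{Saad}. Our proof is a change of measure, a method used for adaptive edge sampling in \cite{Yun}. For fixed $a,b$, a linear lower bound also follows from the familiar presence of linearly many isolated nodes. For logarithmic degrees, a sublinear lower bound is given in \cite{Gadde}.

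\subsection{The SNR $<1$ case}

For fixed $a>b>0$ our proof does not use $\SNR>1$, so Theorem~\ref{thm:main} holds below the threshold as well.

We do not reprove the formula for the expected sample complexity in \cite[Theorem 4]{KM}, because it can be negative. With $N=N_{maj}+N_{min}$, it reads
\[
\frac{n(1-N_{maj})}{2N}+m_1+\Big(n-\frac{nN_{min}}{2N}-m_1\Big)B .
\]
Here $N_{maj}$ and $N_{min}$ are partial sums of $\sum_{k\ge1}z^k$, with $z=(1-2\rho)(a-b)/8$ and $z=-\rho(a-b)/8$ respectively. For $a=5$ and $b=2$ their limits are about $-0.138$ and $-0.211$. Since $1\le B\le1+\rho<1.72$ for large $n$, the expression is eventually below $-0.4n$.

\subsection{Logarithmic vs.\ Sparse Degree Regimes}

This subsection is not needed for Theorem~\ref{thm:main}. We first show that the restriction on $\kappa$ in \eqref{eq:H} is necessary, up to its constant.

\begin{proposition}\label{prop:false}
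Let $a=4\log n$ and $b=2\log n$, so that $\kappa=3\log n$ and $\SNR\to\infty$. Let $n-|L|=\lfloor n/20\rfloor$. Then $l_c=-\lceil\frac32\log n\rceil$ is critical. For this sequence, and for every critical sequence closer to zero, MEMC a.a.s.\ violates \eqref{eq:bound}.
\end{proposition}

The example exploits a mismatch in \eqref{eq:bound}: the Poisson approximation to $d_i$ has means $a/2$ and $b/2$, whereas $Z$ has means $a$ and $b$. For fixed $a,b$, halving the means does not affect the theorem. The Chernoff estimate then gives the strict inequality $\PP[Z\le0]<\rho$, so again $B\ge1$ for large $n$.

We do not decide whether MEMC obeys the bound with halved means when $\SNR$ has order $\log n$. Under the idealization used in the argument of \cite{KM}, however, a bound of this form has a short proof in every regime. It is essentially the window argument of Gadde et al.~\cite{Gadde}.

\begin{proposition}\label{prop:local}
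Idealize MEMC as follows. The model at each unlabeled node is computed from the true labels of all other nodes, so a query changes the model only at the queried node. Each node is assigned its more likely label. Then $m_1=0$, and whenever no node has $d_i<l_c$,
\[
T\le W:=\#\{i:d_i\le-l_c\}.
\]
Moreover, $\EE W\le n\big(e^p\rho+\sum_{k=1}^{-l_c}\PP[d_1=k]\big)$.
\end{proposition}

\appendix
\section{Proofs}

\subsection{Theorem \ref{thm:post}}

\begin{proof}
Let $c(G)$ be the probability of $G$ when every pair has edge probability $q$. Changing the edge probability of the pair $ij$ from $q$ to $p$ multiplies the probability of $G$ by $e^{M_{ij}}$. Hence
\[
\PP[G\mid X=x]=c(G)\exp\Big(\sum_{i<j}M_{ij}\mathbf 1\{x_i=x_j\}\Big).
\]
Since $\mathbf 1\{x_i=x_j\}=\frac1r+\frac{r-1}{r}\langle x_i,x_j\rangle$, the exponent is $\frac{r-1}{2r}\Tr(x^TMx)$ plus a term that does not depend on $x$. In each case the prior is uniform on the admissible labelings, so Bayes' rule gives the claim.
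\end{proof}

\subsection{Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (i)]
MEMC knows every label after at most $n$ queries. As $m_1\le n$, it suffices to prove $B\ge1$. From $\EE s^Z=\exp\big(a(s-1)+b(s^{-1}-1)\big)$ we get $\PP[Z\le0]\le\EE(b/a)^{Z/2}=\rho^2$. Therefore
\begin{equation}\label{eq:B}
B\ \ge\ 1+\rho(1-\rho)-\PP[Z>-l_c].
\end{equation}
If $a,b$ are fixed, then $\rho(1-\rho)$ is a positive constant. Also $l_c\to-\infty$, since $Z$ takes every negative integer value with positive probability. So the last term of \eqref{eq:B} tends to zero, and this case is proved.

In general, $P(k;a,b)=(a/b)^kP(-k;a,b)$ and $\EE(a/b)^Z=e^\kappa$. By Cauchy--Schwarz and \eqref{eq:H},
\[
\PP[Z>-l_c]=\sum_{k>-l_c}\sqrt{P(-k;a,b)}\,\sqrt{(a/b)^kP(k;a,b)}
\le\sqrt{\PP[Z<l_c]\,e^{\kappa}}=o(n^{-1/18}).
\]
The inequalities $8ab/(a+b)\le(\sqrt a+\sqrt b)^2\le2(a+b)$ give $\SNR/2\le\log(1/\rho)\le\kappa/16$. Thus $n^{-1/18}\le\rho\le e^{-1/2}$, and \eqref{eq:B} again yields $B\ge1$ for large $n$.
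\end{proof}

\begin{proof}[Proof of (ii)]
A set of $u$ nodes chosen independently of $X$ a.a.s.\ has $u/2+o(n)$ nodes in each community, because the count is hypergeometric with variance at most $n$. Applied to the complement of $L$, this and Lemma~\ref{lem:swap} give $T\ge\frac12(n-|L|)-\varepsilon n-o(n)$ for every learner.

For Random, apply the same fact to the last $\lceil3\varepsilon n\rceil$ nodes in its order. Lemma~\ref{lem:swap} gives $T\ge n-|L|-\lceil3\varepsilon n\rceil$ a.a.s. (If fewer nodes are unlabeled at the start, this is trivial.) Finally, $\varepsilon>0$ was arbitrary.
\end{proof}

\subsection{Lemma \ref{lem:swap}}

\begin{proof}
Condition on the learner's coins; the bounds below do not depend on them. Call a set $S$ an \emph{exchange} if it consists of three nodes from each community. Let $X^S$ be the balanced labeling obtained by reversing the signs on $S$, and put $R_S=\PP[X^S\mid G]/\PP[X\mid G]$.

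Let $F$ be the event that a step as in the lemma exists. On $F$, let $\mathcal S=\mathcal S(G,X)$ be the family of exchanges that are entirely unlabeled at the first such step, so that $|\mathcal S|=\Omega(n^6)$. Off $F$, let $\mathcal S$ be empty. We bound $Y=\sum_{S\in\mathcal S}R_S$ in two ways.

\emph{Upper bound.} If $S\in\mathcal S(G,x)$, the runs on $(G,x)$ and $(G,x^S)$ coincide up to that step. Hence $x$ is, up to sign, one of the at most $n+1$ estimates of the run on $(G,x^S)$. Since $x$ and $x^S$ determine $S$, each labeling arises as $x^S$ from at most $2(n+1)$ such pairs $(x,S)$. Therefore
\begin{equation}\label{eq:count}
\EE[Y\mid G]=\sum_x\ \sum_{S\in\mathcal S(G,x)}\PP[X=x^S\mid G]\le2(n+1).
\end{equation}

\emph{Lower bound.} For every exchange $S$, Theorem~\ref{thm:post} and $\sum_{i\in S}X_i=0$ give
\[
-\log R_S=\lambda\sum_{i\in S,\ j\notin S}A_{ij}X_iX_j .
\]
Given $X$, the terms are independent. There are $3(n-6)$ pairs within communities and $3(n-6)$ pairs between them. Also
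\[
\lambda=\int_q^p\frac{dt}{t(1-t)}\le\frac{\log(a/b)}{1-p}\le(1+o(1))\frac{a-b}{\sqrt{ab}} .
\]
So $-\log R_S$ has mean at most $3\lambda(a-b)\le(\frac32+o(1))\kappa\le(\frac92+o(1))\log n$, and variance at most $3\lambda^2(a+b)=O(\log n)$. By Chebyshev's inequality, $R_S<n^{-19/4}$ has probability $O(1/\log n)$. By Markov's inequality, a.a.s.\ this happens for only $o(n^6)$ exchanges.

Thus $Y=\Omega(n^{6-19/4})=\Omega(n^{5/4})$ on $F$, outside an event of probability $o(1)$. Comparing with \eqref{eq:count} gives $\PP[F]=o(1)$.
\end{proof}

\subsection{Proposition \ref{prop:false}}

\begin{proof}
Here $p=2q$, so $\EE2^{-Z}=1$ and $\EE2^{-d_i}=(1-q)^{n/2-1}(1+q)^{n/2}\le2$. Since $\frac32\log2>1$, Markov's inequality shows that $\PP[Z\le l_c]$ and $\PP[d_i\le l_c]$ are both $o(1/n)$. So $l_c$ is critical. The variable $Z$ has mean $2\log n$ and variance $6\log n$, and $\rho\to0$. Hence $B\to0$, and moving $l_c$ toward zero only decreases $B$.

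Next we show that $m_1=o(n)$ a.a.s. Both labels occur in $L$, so the start-up rule is not used. For $i\notin L$ put $g_i=\sum_{j\ne i}M_{ij}y_j$. Optimality of the program in the single vector $y_i$ forces $y_i=g_i/\|g_i\|$ whenever $g_i\ne0$. Thus $i$ is labeled correctly if $X_i\langle g_i,e\rangle>0$. Now
\[
X_i\langle g_i,e\rangle\ \ge\ H_i:=\sum_{j\ne i}M_{ij}X_iX_j-2\sum_{j\notin L,\ j\ne i}|M_{ij}| .
\]
The first sum equals $\lambda d_i+\mu$ and has mean $(\log2+o(1))\log n$. For large $n$ we have $\EE[\,|M_{ij}|\mid X]\le p\log2+\mu\le5(\log n)/n$. So, given $X$, the variable $H_i$ has mean at least $(\log2-\frac12-o(1))\log n$. It is an affine function of the independent variables $A_{ij}$ with bounded slopes, so its variance is $O(\log n)$. Hence $\PP[H_i\le0]=O(1/\log n)$, and $m_1=o(n)$ a.a.s.

The bound in \eqref{eq:bound} is therefore $o(n)$ a.a.s. But the proof of Theorem~\ref{thm:main}(ii) uses only the hypotheses of Lemma~\ref{lem:swap}, which hold here. It gives $T\ge n/40-o(n)$ a.a.s.
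\end{proof}

\subsection{Proposition \ref{prop:local}}

\begin{proof}
Let $\pi_i$ be the probability that the model gives to the true label of an unlabeled node $i$. Its log-odds is $\lambda(d_i+\theta)$, where $\theta=\mu/\lambda\in(0,1)$. So the errors are exactly the unlabeled nodes with $d_i<0$, and $m_1=0$.

The expected model change at $i$ is $2\pi_i(1-\pi_i)$, which decreases strictly with $|d_i+\theta|$. If no node has $d_i<l_c$, every error has $|d_i+\theta|<-l_c$. All errors are then queried before any node with $d_i>-l_c$, so $T\le W$. The bound on $\EE W$ follows from
\[
\PP[d_1\le0]\le\EE(b/a)^{d_1/2}=(1-p+\sqrt{pq})^{n/2-1}(1-q+\sqrt{pq})^{n/2}\le e^p\rho.\qedhere
\]
\end{proof}

\end{document}
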